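\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cX}{{\cal X}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Controllability of heterogeneous thermal systems with completely monotone memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Coleman-Gurtin heat equation is known to be approximately controllable when its memory kernel is a smooth scalar function of time, so that the equation decouples on the eigenfunctions of the laplacian. We study heterogeneous and anisotropic conductors, whose kernel is a matrix $M(x,t)$, completely monotone in $t$. For piecewise smooth coefficients we prove approximate controllability in every time and from every open set, provided that the relaxation spectrum is either bounded (as for finite sums of exponentials) or without gaps (as for power laws). If the instantaneous conductivity is constant and the control acts on the whole boundary, we prove it for every bounded completely monotone kernel, merely measurable in $x$. Finally, for piecewise smooth coefficients, null controllability fails at every time as soon as there is memory outside the closure of the control region.
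\end{abstract}

\section{Introduction}

In the linear theory of Coleman and Gurtin~\cite{CG}, the temperature $w=w(x,t)$ of a rigid conductor satisfies
\begin{equation}\label{eq:CG}
w_t=\dv\left(\alpha(x)\nabla w+\int_0^t M(x,t-r)\nabla w(r)\dd r\right)+\chi_\omega f\,,\qquad w(0)=\xi\,.
\end{equation}
The body occupies a bounded connected open set $\Omega\subset\mathbb R^d$, $d\geq1$, and $w=0$ on $\partial\Omega$. The control $f$ acts in a nonempty open set $\omega\subset\Omega$. Both $\alpha$ and $M$ are real symmetric $d\times d$ matrices.

Throughout the paper the memory is a superposition of relaxation processes:
\begin{itemize}
\item[(H1)] $\alpha$ is bounded and measurable, $\alpha(x)\geq\alpha_0I$ with $\alpha_0>0$, and
\[
M(x,t)=\int_{[0,+\infty)}e^{-\rho t}\mu(x,{\rm d}\rho)\,,\qquad \int_0^1\|M(\cdot,t)\|_{\infty}\dd t<+\infty\,.
\]
Here $\mu(x,\cdot)$ is a measure with values in the nonnegative symmetric matrices, which depends measurably on $x$.
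\end{itemize}
Thus $M$ is completely monotone in $t$, and it may be singular at $t=0$. The measure $\mu$ is called the \emph{relaxation spectrum}.

Some of the results concern a composite of finitely many smooth materials:
\begin{itemize}
\item[(H2)] Up to a null set, $\Omega$ is the disjoint union of finitely many connected open Lipschitz subsets $\Omega_j$, the \emph{phases}. For all $j$ and $k$,
\[
\alpha\in C^k(\overline\Omega_j)\,,\qquad \int_0^{+\infty}e^{-t}\|M(\cdot,t)\|_{C^k(\overline\Omega_j)}\dd t<+\infty\,.
\]
Any two phases are joined by a chain of adjacent phases. Two phases are \emph{adjacent} if some ball in $\Omega$ meets both and is contained, up to a null set, in their union.
\end{itemize}

We single out two kinds of relaxation spectra. The spectrum is \emph{bounded} if all the measures $\mu(x,\cdot)$ are supported in one interval $[0,\rho_1]$. The main example is the kernel
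\[
M(x,t)=\sum_{i=1}^nN_i(x)e^{-\rho_i(x)t}\,,\qquad N_i(x)\geq0\,,
\]
with bounded rates $\rho_i(x)\geq0$.

The spectrum has \emph{no gaps} if there is $\rho_0\geq0$ such that:
\begin{itemize}
\item[(G1)] for a.e.\ $x$ the measure $\mu(x,\cdot)$ is supported in $[\rho_0,+\infty)$, and
\[
\int\frac{\mu(x,{\rm d}\rho)\eta\cdot\eta}{(\rho-r)^2}=+\infty
\]
for every positive $r\geq\rho_0$ and every $\eta\in\mathbb R^d$ with $M(x,1)\eta\neq0$;
\item[(G2)] either $M(x,1)$ is invertible for a.e.\ $x$, or $\mu(x,\cdot)$ has no atoms for a.e.\ $x$.
\end{itemize}
For instance, let $N(x)\geq0$ and $\gamma(x)\in(0,1)$ be smooth on the closure of each phase. The kernels
\[
N(x)\,t^{-\gamma(x)}\,,\qquad N(x)(1+t)^{-\gamma(x)}\,,\qquad N(x)\exp\left(-t^{\gamma(x)}\right)
\]
and their finite sums have no gaps, with $\rho_0=0$, because the scalar factors have positive continuous spectral densities. If $N$ is invertible, one may add to them any kernel which satisfies (H1) and (H2). The tempered kernel $N(x)t^{-\gamma(x)}e^{-\rho_0t}$ has no gaps either.

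We recall in Section~\ref{sect:prel} that, for $\xi\in L^2(\Omega)$ and $f\in L^2(0,T;L^2(\omega))$, Eq.~(\ref{eq:CG}) has a unique weak solution in $L^2(0,T;H^1_0(\Omega))\cap C([0,T];L^2(\Omega))$.

When $\Omega$ is Lipschitz we also consider \emph{boundary controls} on a relatively open set $\Gamma\subset\partial\Omega$. In this case $f=0$, the solution belongs to $L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$, its trace vanishes on $\partial\Omega\setminus\Gamma$, and the control is its trace on $\Gamma$.

\begin{Definition}
System~(\ref{eq:CG}) is approximately controllable at time $T$ if, for each $\xi\in L^2(\Omega)$, the final temperatures $w(T)$ produced by the controls are dense in $L^2(\Omega)$. It is null controllable at time $T$ if, for each $\xi\in L^2(\Omega)$, some control gives $w(T)=0$.
\end{Definition}

The main result is the following.

\begin{Theorem}\label{thm:main}
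Assume {\rm (H1)}. System~(\ref{eq:CG}) is approximately controllable at every time $T>0$ in each of these cases:
\begin{enumerate}
\item[\rm (a)] {\rm (H2)} holds, the relaxation spectrum is bounded, and $\omega$ is arbitrary;
\item[\rm (b)] {\rm (H2)} holds, the relaxation spectrum has no gaps, and $\omega$ is arbitrary;
\item[\rm (c)] $\alpha$ is constant, $M$ is bounded, and $\Omega\setminus\omega$ is compact.
\end{enumerate}
If $\Omega$ is Lipschitz, the same holds for boundary controls. In cases {\rm (a)} and {\rm (b)} it suffices that $\Gamma$ contain a point near which $\Omega$ consists of one phase. In case {\rm (c)} we take $\Gamma=\partial\Omega$.
\end{Theorem}

Cases (a) and (b) impose no geometric condition, no smallness, and no relation between $\alpha$ and $M$. Case (c) imposes no condition on the shape of the spectrum and no regularity in $x$. Case (b) is deduced from a spectral test, Theorem~\ref{thm:test}, which is valid under (H1) alone.

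The second result shows that one cannot improve approximate controllability to null controllability.

\begin{Theorem}\label{thm:null}
Assume {\rm (H1)} and {\rm (H2)}, and let $T>0$ be arbitrary. If $M(\cdot,1)$ is not a.e.\ zero on $\Omega\setminus\overline\omega$, then system~(\ref{eq:CG}) is not null controllable at time $T$. If $M(\cdot,1)$ is not a.e.\ zero on $\Omega$, then it is not null controllable at time $T$ by boundary controls, even when $\Gamma=\partial\Omega$.
\end{Theorem}

\subsection{Comments and references}

Most of the literature treats the homogeneous isotropic equation $w_t=\alpha\Delta w+M*\Delta w$, where $M=M(t)$ is scalar. Barbu and Iannelli~\cite{BI} proved its approximate controllability for a class of completely monotone kernels. Halanay and Pandolfi~\cite{HP2} extended this to every $C^1$ kernel. See also~\cite{Pfrac} for kernels of fractional type and~\cite{ZG} for a memory term of order zero.

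On the negative side, examples without null controllability were found in~\cite{GI,HP0}. Our starting point is the paper~\cite{HP1} which, together with~\cite{HP2}, excludes null controllability at every time $T$ where the resolvent kernel of $M$ does not vanish. The underlying loss of smoothing is analysed in~\cite{WZZ} for memory terms of order zero.

These works use the fact that each eigenfunction of the laplacian obeys its own scalar Volterra equation. This is false for~(\ref{eq:CG}) in general. The first negative results for kernels which depend on $x$ are due to Souza and Vanlaere~\cite{SV}. They disprove null controllability for a smooth scalar memory term of order zero, under conditions on the kernel at the final time, and they observe that their method extends to memory in the principal part. Theorem~\ref{thm:null} follows the same line, with oscillating data and the resolvent kernel of~\cite{HP1}. We know of no earlier result on approximate controllability for the heterogeneous equation~(\ref{eq:CG}).

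The difficulty in Theorem~\ref{thm:main} can be described as follows. After duality and a Laplace transform, one has a family of elliptic equations whose solutions vanish in $\omega$. Their common right hand side is the unknown initial condition, so elliptic unique continuation does not apply to them. We remove this right hand side in three different ways:
\begin{itemize}
\item In case (a) we show that it is a contour integral of the solutions.
\item In case (b) we use the sign of $\mu$, which makes the system selfadjoint for an indefinite inner product. We then prove that a nonzero solution which vanishes in $\omega$ produces an eigenmode which vanishes in $\omega$. No completeness of the eigenmodes in the state space is assumed.
\item In case (c) we turn it into the initial velocity of a wave equation with memory.
\end{itemize}

Several classical ideas enter the proofs. Spectral tests for approximate controllability go back to Fattorini~\cite{Fat}. Internal variables for completely monotone kernels are used, for instance, in~\cite{DM}. The use of a maximal nonnegative invariant subspace to obtain completeness of one component of the eigenvectors comes from the work of Krein and Langer on quadratic pencils~\cite{KL}. Lemma~\ref{lem:growth} is the usual growth argument in completeness theorems of Keldysh type. The passage to a wave equation, followed by a Carleman estimate which absorbs Volterra terms, belongs to the method of Bukhgeim and Klibanov, see~\cite{Kli}. Carleman estimates of negative order for the wave equation appear in~\cite{Ruiz}.

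\section{Preliminaries}\label{sect:prel}

We use the complex spaces $H=L^2(\Omega)$, with norm $\|\cdot\|$, and $V=H^1_0(\Omega)$, with norm $\|\nabla\cdot\|$. The dual of $V$ is $V'$. Let
\[
\Pi=\mathbb C\setminus(-\infty,0]\,,\qquad \Pi_\epsilon=\{s\neq0:\ |\arg s|\leq\pi-\epsilon\}\,.
\]
For $s\in\Pi$ we put
\[
\hat M(x,s)=\int\frac{\mu(x,{\rm d}\rho)}{s+\rho}\,,\qquad K(x,s)=\alpha(x)+\hat M(x,s)\,,
\]
and we define two operators from $V$ to $V'$:
\[
A(s)u=-\dv(K(s)\nabla u)\,,\qquad L(s)=s+A(s)\,.
\]

If $\vartheta=\arg s$, the argument of $1/(s+\rho)$ lies between $0$ and $-\vartheta$. Hence
\begin{equation}\label{eq:ell}
\re\left(e^{i\vartheta/2}K(x,s)\right)\geq\alpha_0\cos(\vartheta/2)\,I\,,
\end{equation}
and $A(s)$ is an isomorphism.

On $\Pi_\epsilon$ we have $|s+\rho|\geq c_\epsilon(|s|+\rho)$. So (H1) gives
\begin{equation}\label{eq:small}
\|\hat M(s)\|_\infty+|s|\left\|\int\frac{\mu(\cdot,{\rm d}\rho)}{|s+\rho|^2}\right\|_\infty
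\leq C_\epsilon\|\hat M(|s|)\|_\infty\to0\qquad(s\to\infty,\ s\in\Pi_\epsilon)\,.
\end{equation}
For large $s\in\Pi_\epsilon$ it follows that
\[
\re\left(e^{-i\vartheta/2}\langle L(s)u,u\rangle\right)\geq c_\epsilon\left(|s|\|u\|^2+\|\nabla u\|^2\right).
\]
For such $s$ the operator $L(s)$ is invertible, and
\begin{equation}\label{eq:sector}
|s|\,\|L(s)^{-1}\|_{H\to H}+|s|^{1/2}\left(\|L(s)^{-1}\|_{H\to V}+\|L(s)^{-1}\|_{V'\to H}\right)\leq C_\epsilon\,.
\end{equation}
Since $V$ is compactly embedded in $H$, the analytic Fredholm theorem shows that $L(s)^{-1}$ is meromorphic in $\Pi$. Moreover
\begin{equation}\label{eq:limit}
\lim_{s\to+\infty}sL(s)^{-1}z=z\qquad\mbox{for every } z\in H\,.
\end{equation}
Indeed, for $z\in V$ the difference $sL(s)^{-1}z-z$ equals $-L(s)^{-1}A(s)z$, and the general case follows by density.

Now we solve~(\ref{eq:CG}). In the spaces $L^2(0,+\infty;V)$ and $L^2(0,+\infty;V')$ with weight $e^{-2\kappa t}$, the memory term has norm at most $\int_0^{+\infty}e^{-\kappa t}\|M(t)\|_\infty\dd t$. This tends to $0$ as $\kappa\to+\infty$. So existence and uniqueness follow from the memoryless case by contraction. The Laplace transform of the solution is $L(s)^{-1}(\xi+\chi_\omega\hat f(s))$. Therefore
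\begin{equation}\label{eq:S}
w(t)=S(t)\xi+\int_0^tS(t-r)\chi_\omega f(r)\dd r\,,\qquad S(t)=\frac1{2\pi i}\int_{\partial D}e^{st}L(s)^{-1}\dd s\,.
\end{equation}
Here $D=\{s\in\Pi_{\pi/4}:|s|\geq r_*\}$, with $r_*$ large, and $\partial D$ is oriented upwards. By~(\ref{eq:sector}) and the standard inversion theorem for sectors (see~\cite{Pruss}), $S(t)$ is exponentially bounded and analytic for $t>0$. It is real and selfadjoint, since the coefficients are real and $L(s)^*=L(\bar s)$.

We say that a real function $z\in H$ is \emph{invisible} if
\[
U(s)=L(s)^{-1}z
\]
vanishes in $\omega$ for every $s\in\Pi$ at which $L(s)$ is invertible.

\begin{Lemma}\label{lem:dual}
If $0$ is the only invisible function, then system~(\ref{eq:CG}) is approximately controllable at every time $T>0$.
\end{Lemma}
\Proof Let $z$ be orthogonal to all the states reachable from $\xi=0$. By~(\ref{eq:S}), $S(t)z=0$ in $\omega$ for $0<t<T$, and hence for every $t>0$ by analyticity. So $U(s)=0$ in $\omega$ for large $\re s$. By analytic continuation $z$ is invisible.\EndProof

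\subsection{Unique continuation and a growth lemma}

Assumption (H2) gives smoothness of $K(\cdot,s)$ only for $\re s\geq1$. We need it in a larger set.

\begin{Lemma}\label{lem:reg}
Assume {\rm (H2)}, and let $J\subset[0,+\infty)$ be a closed interval which supports all the measures $\mu(x,\cdot)$. For all $j$ and $k$, the matrix $K(\cdot,s)$ is bounded in $C^k(\overline\Omega_j)$, locally uniformly for $s\in\mathbb C\setminus(-J)$, and uniformly for $s\in D$.
\end{Lemma}
\Proof The function $s\mapsto K(\cdot,s)\in L^\infty$ is holomorphic in the connected set $\mathbb C\setminus(-J)$. Extend it from $\Omega_j$ to $\mathbb R^d$ by Stein's operator~\cite[Ch.~VI]{Stein}, which is bounded on every $W^{k,\infty}$, $k\geq0$. Multiply by a fixed cutoff, and let $g(\zeta,s)$ be the Fourier transform in $x$.

The function $g$ is holomorphic and locally bounded in $s$, uniformly in $\zeta$. For $\re s\geq1$ it is $O(|\zeta|^{-n})$ for every $n$. By the two constants theorem it is $O(|\zeta|^{-\delta n})$ on any given compact set, with $\delta>0$ independent of $n$. This proves the first assertion.

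For the second one, apply the same argument to the functions $s\mapsto K(\cdot,rs)$, $r\geq1$, on the arc $\{|s|=1\}\cap\Pi_{\pi/4}$. By~(\ref{eq:small}) all the bounds are uniform in $r$.\EndProof

\begin{Lemma}\label{lem:UC}
Let the phases be as in {\rm (H2)}. Let $\Sigma$ be a point or a circle, and let $m$ be the uniform probability measure on $\Sigma$. Let $K_s(x)$, $s\in\Sigma$, be complex symmetric matrices, uniformly bounded in each $C^k(\overline\Omega_j)$. Suppose that $\re(e_sK_s(x))\geq cI$, where $c>0$ and the $e_s$ are numbers of modulus one.

Let $s\mapsto u_s\in V$ be continuous, with $\dv(K_s\nabla u_s)\in H$ and
\begin{equation}\label{eq:ineq}
|\dv(K_s\nabla u_s)|\leq C\left(|u_s|+\int_\Sigma|u_\sigma|\dd m(\sigma)\right)\qquad\mbox{a.e.\ in }\Omega\,.
\end{equation}
If every $u_s$ vanishes in $\omega$, then every $u_s$ vanishes in $\Omega$.
\end{Lemma}
\Proof We first work near a point $x_0$ where the coefficients are smooth. Let $\zeta,\nu\in\mathbb R^d$ be linearly independent. The polynomial $\lambda\mapsto K_s(\zeta+\lambda\nu)\cdot(\zeta+\lambda\nu)$ has no real root, and this remains true while we deform $e_sK_s$ linearly into $I$. So it has one root in each half plane, and the complex characteristics are simple.

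Hence the Calder\'on-H\"ormander estimate applies~\cite[Sections~28.1--28.3]{Hor}. It states that, if $\psi$ is smooth with $\nabla\psi(x_0)\neq0$ and $\varphi=e^{\ell\psi}$ with $\ell$ large, then
\[
\tau^3\|e^{\tau\varphi}u\|^2\leq C\|e^{\tau\varphi}\dv(K_s\nabla u)\|^2
\]
for large $\tau$ and for every $u\in H^2$ supported close to $x_0$. The constants and the neighborhood depend only on $\psi$, $c$ and bounds for the derivatives of $K_s$. So they can be taken independent of $s$.

Suppose that, near $x_0$, all the $u_s$ vanish on one side of a sphere through $x_0$. Choose $\psi$ such that $\psi\leq\psi(x_0)-|x-x_0|^2$ on the other side. Apply the estimate to $\beta u_s$, where the cutoff $\beta$ equals $1$ near $x_0$, and integrate with respect to $m$. The right hand side of~(\ref{eq:ineq}) is absorbed for large $\tau$. The terms containing derivatives of $\beta$ are supported where $\varphi\leq\varphi(x_0)-\delta$, for some $\delta>0$. Letting $\tau\to+\infty$, we find that all the $u_s$ vanish in one neighborhood of $x_0$.

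Consequently, vanishing of the family propagates from an open subset to any connected open set where the coefficients are smooth. In particular the family vanishes in one phase.

Finally, suppose that it vanishes in $\Omega_i$, and let $\Omega_j$ be adjacent to $\Omega_i$. The ball in the definition of adjacency contains a point of $\partial\Omega_i\cap\partial\Omega_j$. In a small ball around this point, the Stein extensions of $K_s|_{\Omega_j}$ are uniformly elliptic. They can replace $K_s$ in~(\ref{eq:ineq}) there, because $\nabla u_s=0$ in $\Omega_i$. So the family vanishes in this ball, and then in $\Omega_j$.\EndProof

We denote by $\mathfrak S_p$ the Schatten class, with norm $\|\cdot\|_p$, and we fix an integer $p>d$. The embedding of $V$ in $H$ belongs to $\mathfrak S_p$.

\begin{Lemma}\label{lem:growth}
Let $Q(s)\in\mathfrak S_p$ and $g(s)\in\mathbb C$ be holomorphic for $|s|>r_0>0$. Suppose that $\|Q(s)\|_p\leq C|s|$, that $I+Q(s)$ is invertible for some $s$, and that
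\[
|g(s)|\leq C\|(I+Q(s))^{-1}\|
\]
wherever the inverse exists. If $sg(s)$ is bounded at infinity in every sector $\Pi_\epsilon$, then it is bounded in a full neighborhood of infinity.
\end{Lemma}
\Proof The regularized determinant $\delta(s)=\det_p(I+Q(s))$ is holomorphic and not identically zero. Carleman's inequalities~\cite[Section~XI.9]{DS} bound both $|\delta|$ and $|\delta|\,\|(I+Q)^{-1}\|$ by $C\exp(C\|Q\|_p^p)$. Thus
\[
|\delta(s)|+|\delta(s)g(s)|\leq Ce^{C|s|^p}\,.
\]

The mean of $\log|\delta|$ on the circle $|s|=r$ is convex in $\log r$, so it is at least $-C\log r$ for large $r$. Therefore the means of $\log^-|\delta|$ and of $\log^+|g|$ are $O(r^p)$. Since $\log^+|g|$ is subharmonic, averaging on the disc of centre $s$ and radius $|s|/2$ gives $\log^+|g(s)|\leq C|s|^p$.

It remains to apply the Phragm\'en-Lindel\"of theorem to $sg(s)$ in the sector $|\arg(-s)|\leq\epsilon$, with $\epsilon<\pi/(2p)$.\EndProof

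\section{The proof of Theorem~\ref{thm:main}}

We first consider distributed controls. We fix an invisible $z$ and write $U(s)=L(s)^{-1}z$. By Lemma~\ref{lem:dual}, we must prove that $z=0$.

\subsection{Bounded spectrum}

In case (a), $K(s)$ is holomorphic for $|s|>\rho_1$ and tends to $\alpha$ at infinity. Choose $r_0>\rho_1$ such that $\re K(s)\geq\alpha_0I/2$ for $|s|\geq r_0$. Then $Q(s)=sA(s)^{-1}$, as an operator in $H$, satisfies $\|Q(s)\|_p\leq C|s|$. The formula
\[
U(s)=(I+Q(s))^{-1}A(s)^{-1}z
\]
continues $U$ meromorphically to $|s|>r_0$, with values in $V$. The continuation still vanishes in $\omega$.

It has no poles. Indeed, the leading Laurent coefficient at a pole $s_0$ would be a nonzero solution of $\dv(K(s_0)\nabla u)=s_0u$ which vanishes in $\omega$. This contradicts Lemmas~\ref{lem:reg} and~\ref{lem:UC}.

Now apply Lemma~\ref{lem:growth} to $g(s)=(U(s),h)$, for any $h\in H$, using~(\ref{eq:sector}). We find that $sg(s)$ is holomorphic at infinity. By~(\ref{eq:limit}) its value there is $(z,h)$. So, if $\Sigma$ is the circle $|s|=2r_0$,
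\begin{equation}\label{eq:contour}
z=\frac1{2\pi i}\oint_\Sigma U(\sigma)\dd\sigma\,.
\end{equation}
The equation for $U$ becomes
\[
\dv(K(s)\nabla U(s))=sU(s)-\frac1{2\pi i}\oint_\Sigma U(\sigma)\dd\sigma\,,\qquad s\in\Sigma\,.
\]
This is of the form~(\ref{eq:ineq}). Hence $U=0$ on $\Sigma$, and~(\ref{eq:contour}) gives $z=0$.

\subsection{Spectrum without gaps}

Here no circle surrounds the singularities of $K$. We enlarge the state space instead.

Let $W$ be the Hilbert space of the classes of measurable functions $v(x,\rho)\in\mathbb C^d$ such that
\[
\|v\|_W^2=\int_\Omega\int\mu(x,{\rm d}\rho)\,v\cdot\bar v\dd x<+\infty\,.
\]
Let $W_+$ and $W_-$ be the analogous spaces with the weights $1+\rho$ and $(1+\rho)^{-1}$. They are dual to each other through the inner product of $W$. Since $\hat M(\cdot,1)$ is bounded, the gradient maps $V$ continuously into $W_-$. For the same reason
\[
(\Phi v)(x)=\int\mu(x,{\rm d}\rho)\,v(x,\rho)
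\]
maps $W_+$ continuously into $H^d$. In the space $\cX=H\times W$ we consider the operator
\[
\cA(u,v)=\big(\dv(\alpha\nabla u+\Phi v),\ \nabla u-\rho v\big)\,.
\]
Its domain consists of the pairs in $V\times W_+$ whose image belongs to $\cX$. The component $v$ represents the history $\int_0^te^{-\rho(t-r)}\nabla w(r)\dd r$.

\begin{Theorem}\label{thm:test}
Assume only {\rm (H1)}. Suppose that no eigenvector $(u,v)$ of $\cA$ has $u\neq0$ and $u|_\omega=0$. Then system~(\ref{eq:CG}) is approximately controllable at every time $T>0$.
\end{Theorem}
\Proof We suppose that $z\neq0$ is invisible, and we construct such an eigenvector in three steps.

\subparagraph{Step 1: an invariant subspace.}
Let $s\in\Pi$ be such that $L(s)$ is invertible. The equation $(s-\cA)(u,v)=(h_1,h_2)$ is equivalent to
\[
L(s)u=h_1+\dv\Phi\left(\frac{h_2}{s+\rho}\right),\qquad v=\frac{h_2+\nabla u}{s+\rho}\,.
\]
So $\cR(s)=(s-\cA)^{-1}$ exists, and it maps $\cX$ continuously into $V\times W_+$.

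For $X=(u,v)$ and $X'=(u',v')$ we introduce the indefinite inner product
\[
[X,X']=(u,u')-(v,v')_W\,.
\]
On the domain of $\cA$ we have
\[
[\cA X,X']=-(\alpha\nabla u,\nabla u')-(v,\nabla u')_W-(\nabla u,v')_W+(\rho v,v')_W=[X,\cA X']\,.
\]
Consequently
\begin{equation}\label{eq:sym}
[\cR(s)X,X']=[X,\cR(\bar s)X']\qquad\mbox{for all }X,X'\in\cX\,.
\end{equation}

Fix a large real $\kappa$ and put $\cT=\cR(\kappa)$. Let $P$ be the projection of $\cX$ on $H$. Then $P\cT$ factors through $V$, so it belongs to $\mathfrak S_p$.

We use the following theorem of Langer and Krein~\cite{Langer,Krein}, see also~\cite[Ch.~VIII]{Bognar}. \emph{Let $\cT$ be a bounded operator in $H\times W$, symmetric for $[\cdot,\cdot]$, and such that $P\cT(I-P)$ is compact. Then $\cT$ has an invariant maximal nonnegative subspace. That is, there is a contraction $\Theta:H\to W$ whose graph $\cL$ is invariant under $\cT$.}

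Let $\cT_0$ be the restriction of $\cT$ to $\cL$. Since $\cT_0X=(P\cT X,\Theta P\cT X)$, we have $\cT_0\in\mathfrak S_p$.

\subparagraph{Step 2: a meromorphic function which must have a pole.}
Put $X_0=(z,0)$, $Z=(z,\Theta z)\in\cL$ and
\[
X(s)=\cR(s)X_0=\left(U(s),\frac{\nabla U(s)}{s+\rho}\right).
\]
Since $\cT_0$ is compact, the function
\[
g(s)=\left[\cT_0\big(I+(s-\kappa)\cT_0\big)^{-1}Z,\ X_0\right]
\]
is meromorphic in the \emph{whole} plane. The resolvent identity reads $\cR(s)(I+(s-\kappa)\cT)=\cT$. Together with~(\ref{eq:sym}) it gives
\begin{equation}\label{eq:g}
g(s)=[\cR(s)Z,X_0]=[Z,X(\bar s)]
\end{equation}
for $s\in\Pi$ outside a discrete subset of $\Pi$.

By~(\ref{eq:small}) and~(\ref{eq:sector}), as $s\to\infty$ in $\Pi_\epsilon$, the first component of $X(s)$ is $O(1/|s|)$ and the second one is $o(1/|s|)$. So $sg(s)$ is bounded at infinity in every $\Pi_\epsilon$. By~(\ref{eq:limit}),
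\[
\lim_{s\to+\infty}sg(s)=\|z\|^2\neq0\,.
\]
If $g$ were entire, Lemma~\ref{lem:growth} and Liouville's theorem would make $sg(s)$ constant. This constant would be the value at $s=0$, which is zero. Hence $g$ has a pole, which we call $\bar s_0$.

\subparagraph{Step 3: the pole gives an eigenvector.}
Suppose first that $s_0\in\Pi$. By~(\ref{eq:g}), $U$ has a pole at $s_0$. Its leading coefficient $u\neq0$ vanishes in $\omega$ and solves $L(s_0)u=0$. Then $(u,\nabla u/(s_0+\rho))$ is the required eigenvector.

Now suppose that $s_0\leq0$. By~(\ref{eq:g}) there are points $s_n=s_0+iy_n$, with $y_n\downarrow0$, such that $\|X(s_n)\|_{\cX}\geq c/y_n$ for some $c>0$. We must exclude that this growth is carried by the history alone.

Multiply $(s_n-\cA)X(s_n)=X_0$ by $X(s_n)$ in the indefinite product, and take imaginary parts. We obtain $y_n[X(s_n),X(s_n)]=\im(z,U(s_n))$. Therefore
\[
\|X(s_n)\|_{\cX}^2=2\|U(s_n)\|^2-[X(s_n),X(s_n)]
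\leq\left(2+\frac{\|z\|}c\right)\|U(s_n)\|\,\|X(s_n)\|_{\cX}\,.
\]
So the unit vectors $X_n=X(s_n)/\|X(s_n)\|_{\cX}$ satisfy $\|PX_n\|\geq c'>0$. Furthermore $(s_0-\cA)X_n\to0$, whence
\[
X_n-(\kappa-s_0)\cT X_n\to0\,.
\]
Along a subsequence, $X_n$ converges weakly to some $X=(u,v)$. Since $P\cT$ is compact, $PX_n\to u$ strongly. Thus $u\neq0$ and $u|_\omega=0$. Finally $X=(\kappa-s_0)\cT X$, which means that $\cA X=s_0X$.\EndProof

To prove case (b) we verify the hypothesis of Theorem~\ref{thm:test}. Let $\cA X=sX$, with $X=(u,v)$ and $u|_\omega=0$. Then
\begin{equation}\label{eq:eig}
(s+\rho)v=\nabla u\quad\mbox{in }W_-\,,\qquad\dv(\alpha\nabla u+\Phi v)=su\,.
\end{equation}
We show that $u=0$ in each of the three possible situations.

If $s=0$, this follows from the identity
\[
\re(\cA X,X)_{\cX}=-(\alpha\nabla u,\nabla u)-\|\rho^{1/2}v\|_W^2\,.
\]

If $s\notin(-\infty,-\rho_0]$, then~(\ref{eq:eig}) gives $\dv(K(s)\nabla u)=su$. The matrix $K(s)$ satisfies~(\ref{eq:ell}) when $s$ is not real, and $K(s)\geq\alpha$ when $s$ is real. So $u=0$ by Lemmas~\ref{lem:reg} and~\ref{lem:UC}.

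Finally, let $s=-r$ with $r\geq\rho_0$ and $r>0$. By~(\ref{eq:eig}), for a.e.\ $x$,
\[
\int\frac{\mu(x,{\rm d}\rho)\nabla u(x)\cdot\nabla\bar u(x)}{(\rho-r)^2}\leq\int\mu(x,{\rm d}\rho)\,v\cdot\bar v<+\infty\,.
\]
Applying (G1) to the real and imaginary parts of $\nabla u(x)$, we get $M(x,1)\nabla u(x)=0$ a.e. If $M(x,1)$ is invertible a.e., then $u=0$. Otherwise, by (G2), the measures have no atoms. Now $\mu(x,\cdot)\nabla u(x)=0$, so $(\rho-r)v=0$ in $W_-$, and the absence of atoms gives $v=0$. Hence $\dv(\alpha\nabla u)=su$, and $u=0$ by Lemma~\ref{lem:UC}.

\subsection{Bounded measurable kernels}

In case (c), after an affine change of variables, we may assume that $\alpha=I$ and $0\notin\overline\Omega$. Since $M$ is bounded, $\mu(x,[0,+\infty))\leq m_0I$ for some $m_0>0$. We pass to a wave equation, and we show that its memory flux is dominated by the solution itself. No derivative of the kernel will be used.

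\subparagraph{Step 1: a wave equation with memory.}
For $\re q>0$ and $\rho\geq0$ we have
\[
|q^2+\rho|=|q+i\sqrt\rho|\,|q-i\sqrt\rho|\geq|q|\re q\,.
\]
It follows that
\begin{equation}\label{eq:q}
\|\hat M(q^2)\|_\infty\leq\frac{m_0}{|q|\re q}\,,\qquad\|(q^2-\Delta)^{-1}\|_{V'\to V}\leq\frac{2|q|}{\re q}\,.
\end{equation}
For $\re q\geq\kappa=2\sqrt{m_0}$, a Neumann series then shows that $L(q^2)$ is invertible and that
\[
\|U(q^2)\|_V\leq2\|(q^2-\Delta)^{-1}z\|_V\,.
\]

The function $(q^2-\Delta)^{-1}z$ is the Laplace transform of $(-\Delta)^{-1/2}\sin(t\sqrt{-\Delta})z$, which is bounded in $V$. By the Paley-Wiener theorem, $U(q^2)$ is the Laplace transform of a real function $y$ with $e^{-\kappa t}y\in L^2(0,+\infty;V)$. This function vanishes in $\omega$. Put
\[
Y(t)=\int_0^ty(r)\dd r\,,\qquad
F(x,t)=\int_0^t\left(\int\cos\big(\sqrt\rho\,(t-r)\big)\mu(x,{\rm d}\rho)\right)\nabla Y(x,r)\dd r\,.
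\]
The transform of $F$ is $q\hat M(q^2)\nabla\hat Y(q)=\hat M(q^2)\nabla U(q^2)$. Hence
\begin{equation}\label{eq:wave}
y_{tt}-\Delta y=\dv F\,,\qquad y(0)=0\,,\qquad y_t(0)=z\,.
\end{equation}
Here $e^{-\kappa t}y_{tt}\in L^2(0,+\infty;V')$. By interpolation, $e^{-\kappa t}y_t\in L^2(0,+\infty;H)$.

\subparagraph{Step 2: a Carleman estimate.}
Choose $T_1>0$ with $T_1^2>2\max_{\overline\Omega}|x|^2$, and put
\[
{\cal Q}=\Omega\times(-T_1-1,T_1+1)\,,\qquad\varphi_0(x,t)=\exp\left(\ell\,(|x|^2-t^2/2)\right).
\]
Write $\Box=\partial_t^2-\Delta$. We fix $\ell$ so large that the classical Carleman estimate for the wave operator holds~\cite[Sections~28.2--28.3]{Hor}: for large $\tau$ and $u\in C_c^\infty({\cal Q})$,
\[
\int_{\cal Q}e^{2\tau\varphi_0}\left(\tau|\nabla_{x,t}u|^2+\tau^3|u|^2\right)\leq C\int_{\cal Q}e^{2\tau\varphi_0}|\Box u|^2\,.
\]
By mollification it extends to compactly supported $u\in H^1({\cal Q})$ with $\Box u\in L^2$.

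We need this estimate one derivative lower. Let $u\in L^2$ be supported in a fixed compact subset of $\cal Q$, and let $\Box u=h_0+\dv_{x,t}h$, with $h_0,h\in L^2$ compactly supported in $\cal Q$. Then, for large $\tau$,
\begin{equation}\label{eq:carl}
\tau\int_{\cal Q}e^{2\tau\varphi_0}|u|^2\leq C\int_{\cal Q}e^{2\tau\varphi_0}\left(|h_0|^2+|h|^2\right).
\end{equation}
To see this, put
\[
u_\tau=e^{\tau\varphi_0}u\,,\qquad P_\tau=e^{\tau\varphi_0}\Box\,e^{-\tau\varphi_0}\,,\qquad\Lambda=(\tau^2-\Delta_{x,t})^{1/2}\,,
\]
and cut off $\varphi_0$ outside a neighborhood of $\overline{\cal Q}$. The classical estimate reads $\tau^{1/2}\|\Lambda b\|_{L^2}\leq C\|P_\tau b\|_{L^2}$. Apply it to $b=\beta\Lambda^{-1}u_\tau$, where $\beta\in C_c^\infty({\cal Q})$ equals $1$ on the fixed compact set. In the pseudodifferential calculus with the large parameter $\tau$, the commutators $[P_\tau,\beta\Lambda^{-1}]$ and $[\Lambda,\beta]$ have order zero. So they are bounded on $L^2$ uniformly in $\tau$, and we get
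\[
\tau^{1/2}\|u_\tau\|_{L^2}\leq C\|\Lambda^{-1}P_\tau u_\tau\|_{L^2}+C\|u_\tau\|_{L^2}\,.
\]
This implies~(\ref{eq:carl}), because $\tau\Lambda^{-1}$ and $\Lambda^{-1}\nabla_{x,t}$ are uniformly bounded.

\subparagraph{Step 3: an estimate of the memory flux.}
Let $\theta(t)$ be smooth and nondecreasing, zero on $[0,T_1+1]$, with $\theta'=1$ for large $t$. On $\Omega\times(0,+\infty)$ put
\[
\varphi=\varphi_0-\theta\,,\qquad a=e^{2\tau\varphi}\,,\qquad E(x,t)=\int_t^{+\infty}a(x,r)\dd r\,,\qquad\|h\|_\tau^2=\int_0^{+\infty}\!\!\int_\Omega a|h|^2\,.
\]
For large $\tau$ all the weighted norms below are finite.

The first and second derivatives of $\varphi$ are bounded, and $\varphi_t\leq-c\min(t,1)$. Hence the logarithmic derivative in $t$ of $a\,e^{2\sqrt\tau\,t}$ is at most $2\sqrt\tau-2c\tau\min(t,1)$. The positive part of this expression has integral at most $1/c$ for large $\tau$. So, for each $x$, the function $a\,e^{2\sqrt\tau\,t}$ is comparable to a nonincreasing function of $t$, with constants independent of $x$ and $\tau$. In particular
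\begin{equation}\label{eq:E}
E\leq C\tau^{-1/2}a\,,\qquad|\nabla E|\leq C\tau^{1/2}a\,,\qquad|\Delta E|+|E_{tt}|\leq C\tau^{3/2}a\,.
\end{equation}

By~(\ref{eq:q}), the symbol $q\hat M(x,q^2)$ is bounded by $m_0\tau^{-1/2}$ on the line $\re q=\sqrt\tau$. Plancherel's theorem and causality give, for a.e.\ $x$ and every $t_1>0$,
\[
\int_0^{t_1}e^{-2\sqrt\tau\,t}|F(x,t)|^2\dd t\leq\frac{m_0^2}\tau\int_0^{t_1}e^{-2\sqrt\tau\,t}|\nabla Y(x,t)|^2\dd t\,.
\]
The symbol $1/q$ gives the analogous inequality between $Y$ and $y$. A positive nonincreasing function is a superposition of characteristic functions of intervals $(0,t_1)$. Therefore
\begin{equation}\label{eq:causal}
\|F\|_\tau\leq C\tau^{-1/2}\|\nabla Y\|_\tau\,,\qquad\|Y\|_\tau\leq C\tau^{-1/2}\|y\|_\tau\,.
\end{equation}

Now multiply~(\ref{eq:wave}) by $EY$ and integrate on $\Omega\times(0,+\infty)$. Since $Y(0)=y(0)=0$, no term appears at $t=0$; in particular $z$ drops out. Using $E_t=-a$ we find
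\begin{align*}
\int_0^{+\infty}\langle y_{tt},EY\rangle\dd t&=\iint E_{tt}\,yY-\frac32\|y\|_\tau^2\,,\\
\iint\nabla y\cdot\nabla(EY)&=\frac12\|\nabla Y\|_\tau^2-\iint y\,(Y\Delta E+\nabla E\cdot\nabla Y)\,.
\end{align*}
The sum of these two expressions equals $-\iint F\cdot(E\nabla Y+Y\nabla E)$. By~(\ref{eq:E}) and~(\ref{eq:causal}),
\[
\|\nabla Y\|_\tau^2\leq C\left(\tau\|y\|_\tau^2+\tau^{1/2}\|y\|_\tau\|\nabla Y\|_\tau+\tau^{-1}\|\nabla Y\|_\tau^2\right).
\]
So $\|\nabla Y\|_\tau\leq C\tau^{1/2}\|y\|_\tau$ for large $\tau$. With~(\ref{eq:causal}) this gives
\begin{equation}\label{eq:flux}
\|F\|_\tau\leq C\|y\|_\tau\,.
\end{equation}

\subparagraph{Step 4: conclusion.}
Extend $y$ and $F$ as odd functions of $t$. Since $y(0)=0$, the equation $\Box y=\dv F$ holds in $\Omega\times\mathbb R$. Let $\chi(t)$ be an even cutoff, supported in $(-T_1-1,T_1+1)$ and equal to $1$ on $[-T_1,T_1]$. The function $\chi y$ has compact support in $\cal Q$, because $\Omega\setminus\omega$ is compact. It satisfies
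\[
\Box(\chi y)=\dv(\chi F)+(2\chi'y)_t-\chi''y\,.
\]
By~(\ref{eq:carl}) and~(\ref{eq:flux}), $\tau\int_0^{T_1}\!\int_\Omega ay^2\leq C\|y\|_\tau^2$. For large $\tau$ it follows that
\[
\int_0^{T_1}\!\!\int_\Omega e^{2\tau\varphi}y^2\leq\int_{T_1}^{+\infty}\!\!\int_\Omega e^{2\tau\varphi}y^2\leq Ce^{2\tau\varphi_*}\,,\qquad\varphi_*=\max_{\overline\Omega}\varphi(\cdot,T_1)\,.
\]
By the choice of $T_1$ we have $\min_{\overline\Omega}\varphi(\cdot,0)>\varphi_*$. Letting $\tau\to+\infty$, we find that $y=0$ for small $t$. Hence $z=y_t(0)=0$.

\subsection{Boundary controls}

We enlarge the body, and we put a distributed control in the added part.

In cases (a) and (b), take a coordinate cylinder $O$ around the given point of $\Gamma$, so small that $O\cap\partial\Omega\subset\Gamma$ and that $O\cap\Omega$ lies in one phase. Let $\tilde\Omega=\Omega\cup O$, with the new phase $\omega=O\setminus\overline\Omega$. In $\omega$ we put $\alpha=I$. We put $\mu=0$ there in case (a), and $\mu=e^{-\rho}I\dd\rho$ on $[\rho_0,+\infty)$ in case (b).

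In case (c), let $\tilde\Omega$ be a ball containing $\overline\Omega$, and let $\omega=\tilde\Omega\setminus\overline\Omega$. We keep the same constant $\alpha$ and we extend $M$ by zero.

In each case the hypotheses hold in $\tilde\Omega$. We extend $\xi$ by zero and apply the result already proved, which required no regularity of the outer boundary. The restrictions to $\Omega$ of the controlled solutions solve~(\ref{eq:CG}) with $f=0$, and their traces vanish on $\partial\Omega\setminus\Gamma$. Their final values are dense in $L^2(\Omega)$. Theorem~\ref{thm:main} is proved.\EndProof

\section{The proof of Theorem~\ref{thm:null}}

Choose a unit vector $\eta$ and a ball $B$, with closure inside one phase, such that $\hat M(x,1)\eta\cdot\eta>0$ in $B$. For distributed controls we can also require that $\overline B\cap\overline\omega=\emptyset$. Put $\omega'=\Omega\setminus\overline B$.

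It suffices to find $\xi\in L^2(B)$, extended by zero, which no distributed control in $\omega'$ steers to zero at time $T$. This is clear for controls in $\omega$. Suppose instead that a solution $w$ reaches zero from $\xi$ under a boundary control. Let $\beta$ be a cutoff, supported in the same phase and equal to $1$ near $\overline B$. By (H2), $\beta w$ solves~(\ref{eq:CG}) with a square integrable source supported in $\omega'$, and it joins $\xi$ to $0$.

Suppose then that every $\xi\in L^2(B)$ can be steered to zero from $\omega'$. By~(\ref{eq:S}) and the closed graph theorem,
\begin{equation}\label{eq:obs}
\|S(T)z\|^2_{L^2(B)}\leq C\int_0^T\|S(t)z\|^2_{L^2(\omega')}\dd t\qquad\mbox{for every }z\in H\,.
\end{equation}
We test this inequality with $z_n=n^2\zeta(x)e^{in\eta\cdot x}$, where $0\neq\zeta\in C_c^\infty(B)$.

\subparagraph{Step 1: an approximate solution.}
Let
\[
k(x,s)=K(x,s)\eta\cdot\eta\,,\qquad q_n(x,s)=\frac1{k(x,s)+s/n^2}\,.
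\]
We take the radius $r_*$ in the definition of $D$ large enough. Then, by~(\ref{eq:small}) and Lemma~\ref{lem:reg}, $q_n$ is bounded on $B$ with all its derivatives in $x$, uniformly in $n$ and $s\in D$. For $b\in C_c^\infty(B)$ we have
\[
L(s)\left(be^{in\eta\cdot x}\right)=\left(n^2b/q_n+nD_1b+A(s)b\right)e^{in\eta\cdot x}\,,
\]
where $D_1b=-i\,(\eta\cdot K\nabla b+\dv(bK\eta))$. We choose
\[
b_n=q_n\zeta-\frac1n\,q_nD_1(q_n\zeta)\,.
\]
Then $L(s)(b_ne^{in\eta\cdot x})=z_n+r_ne^{in\eta\cdot x}$, where $r_n$ is supported in ${\rm supp}\,\zeta$ and is uniformly bounded in $C^1$. The last term is $O(1)$ in $H$ and $O(1/n)$ in $V'$. By~(\ref{eq:sector}),
\begin{equation}\label{eq:wkb}
\left\|L(s)^{-1}z_n-b_ne^{in\eta\cdot x}\right\|\leq C\min\left(\frac1{|s|},\frac1n\right),\qquad s\in D\,.
\end{equation}

\subparagraph{Step 2: inequality~(\ref{eq:obs}) fails.}
The function $b_n$ vanishes in $\omega'$. So~(\ref{eq:wkb}) and Plancherel's theorem, on a vertical line far to the right, show that the right hand side of~(\ref{eq:obs}) tends to zero for $z=z_n$.

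On the other hand, by~(\ref{eq:S}), (\ref{eq:wkb}) and dominated convergence, we have in $H$
\[
e^{-in\eta\cdot x}S(T)z_n\ \longrightarrow\ \frac{\zeta(x)}{2\pi i}\int_{\partial D}\frac{e^{sT}}{k(x,s)}\dd s=-\frac{\zeta(x)\,R(x,T)}{\alpha(x)\eta\cdot\eta}\,.
\]
Here $R(x,\cdot)$ is the resolvent kernel of the scalar kernel $(M(x,\cdot)\eta\cdot\eta)/(\alpha(x)\eta\cdot\eta)$. Its Laplace transform is
\[
\hat R(x,s)=1-\frac{\alpha(x)\eta\cdot\eta}{k(x,s)}\,.
\]

For a.e.\ $x\in B$ this function is holomorphic in $\Pi$ and positive on $(0,+\infty)$. It tends to $0$ at $+\infty$, and its imaginary part is nonpositive when $\im s>0$. A function with these properties is the Laplace transform of a nonzero completely monotone function~\cite[Ch.~5]{GLS}. Hence $R(x,T)>0$, whatever the value of $T>0$.

So the left hand side of~(\ref{eq:obs}) has a positive limit. This contradiction proves Theorem~\ref{thm:null}.\EndProof

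\begin{Remark}{\rm
For a general control region, Theorem~\ref{thm:main} does not cover an unbounded spectrum with gaps, such as an infinite sum of exponentials. Under (H2), Theorem~\ref{thm:test} and Lemma~\ref{lem:UC} show that a failure of approximate controllability would then require an eigenvector of $\cA$, with a real negative eigenvalue, whose temperature is nonzero and vanishes in $\omega$. At such an eigenvalue the matrix $K$ may lose ellipticity. We do not know whether approximate controllability can actually fail in this case.}
\end{Remark}

\begin{thebibliography}{99}

\bibitem{BI} V. Barbu, M. Iannelli, Controllability of the heat equation with memory. {\em Differential Integral Equations\/} 13 (2000) 1393--1412.

\bibitem{Bognar} J. Bogn\'ar, {\em Indefinite inner product spaces.\/} Springer, Berlin, 1974.

\bibitem{CG} B.D. Coleman, M.E. Gurtin, Equipresence and constitutive equations for rigid heat conductors. {\em Z. Angew. Math. Phys.\/} 18 (1967) 199--208.

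\bibitem{DM} W. Desch, R.K. Miller, Exponential stabilization of Volterra integral equations with singular kernels. {\em J. Integral Equations Appl.\/} 1 (1988) 397--433.

\bibitem{DS} N. Dunford, J.T. Schwartz, {\em Linear operators. Part II.\/} Interscience, New York, 1963.

\bibitem{Fat} H.O. Fattorini, Some remarks on complete controllability. {\em SIAM J. Control\/} 4 (1966) 686--694.

\bibitem{GLS} G. Gripenberg, S.-O. Londen, O. Staffans, {\em Volterra integral and functional equations.\/} Cambridge University Press, Cambridge, 1990.

\bibitem{GI} S. Guerrero, O.Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory. {\em ESAIM Control Optim. Calc. Var.\/} 19 (2013) 288--300.

\bibitem{HP0} A. Halanay, L. Pandolfi, Lack of controllability of the heat equation with memory. {\em Systems Control Lett.\/} 61 (2012) 999--1002.

\bibitem{HP1} A. Halanay, L. Pandolfi, Lack of controllability of thermal systems with memory. arXiv:1304.1386 (2013).

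\bibitem{HP2} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory. {\em J. Math. Anal. Appl.\/} 425 (2015) 194--211.

\bibitem{Hor} L. H\"ormander, {\em The analysis of linear partial differential operators IV.\/} Springer, Berlin, 1985.

\bibitem{Kli} M.V. Klibanov, Inverse problems and Carleman estimates. {\em Inverse Problems\/} 8 (1992) 575--596.

\bibitem{Krein} M.G. Krein, A new application of the fixed-point principle in the theory of operators in a space with indefinite metric. {\em Soviet Math. Dokl.\/} 5 (1964) 224--228.

\bibitem{KL} M.G. Krein, H. Langer, On some mathematical principles in the linear theory of damped oscillations of continua I, II. {\em Integral Equations Operator Theory\/} 1 (1978) 364--399, 539--566.

\bibitem{Langer} H. Langer, Zur Spektraltheorie $J$-selbstadjungierter Operatoren. {\em Math. Ann.\/} 146 (1962) 60--85.

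\bibitem{Pfrac} L. Pandolfi, Controllability properties for equations with memory of fractional type. arXiv:1904.03940 (2019).

\bibitem{Pruss} J. Pr\"uss, {\em Evolutionary integral equations and applications.\/} Birkh\"auser, Basel, 1993.

\bibitem{Ruiz} A. Ruiz, Unique continuation for weak solutions of the wave equation plus a potential. {\em J. Math. Pures Appl.\/} 71 (1992) 455--467.

\bibitem{SV} D.A. Souza, R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory. arXiv:2612.26463 (2026).

\bibitem{Stein} E.M. Stein, {\em Singular integrals and differentiability properties of functions.\/} Princeton University Press, Princeton, 1970.

\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, Flow decomposition for heat equations with memory. arXiv:2101.09867 (2021).

\bibitem{ZG} X. Zhou, H. Gao, Interior approximate and null controllability of the heat equation with memory. {\em Comput. Math. Appl.\/} 67 (2014) 602--613.

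\end{thebibliography}
\end{document}
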